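\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{exe}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{Causal Bounds under Unknown Time-Invariant Equations\\ Are Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal query that the data do not identify can still be bounded. With categorical variables, the sharp bounds can be computed from the causal diagram and the data, without knowing the structural equations. We prove that this ceases to be true in longitudinal models once the unknown equations, and the unrestricted laws of the latent variables, are assumed not to change over time. The identified sets that arise from finite tables of rational probabilities are then exactly the effectively closed subsets of $[0,1]$. On one fixed diagram, with four waves and fixed finite domains for the manifest variables, the sharp upper bound of an interventional probability can be an uncomputable number. No algorithm approximates this bound for all tables with error below $1/2$, and identifiability and compatibility are undecidable. The tables that witness these facts contain zeros. Without time invariance the bounds are computable. We show, however, that approximating them is NEXP-hard even for bounded treewidth, degree and manifest cardinalities, when the law of the data is specified by a finite model.
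\end{abstract}

\section{Introduction}\label{sec:intro}

In a structural causal model (SCM), each manifest variable is determined by its parents through a \emph{structural equation} (SE), and all randomness comes from independent latent variables \cite{pearl}. Many SCMs may produce the same data. The values they give to a causal query form its \emph{identified set}, whose extremes are the \emph{sharp bounds}.

Zaffalon, Antonucci and Caba\~nas \cite{source,journal} study these bounds when the SEs are known. They prove that the problem is NP-hard and approximate its solution with their causal EM algorithm. A second line of work does without the SEs. Rosset, Gisin and Wolfe \cite{rgw} and Zhang, Tian and Bareinboim \cite{ztb} show that latent variables can be given finite domains of known size. Sharp bounds are then optima of polynomial programs, which Duarte et al.\ \cite{duarte} solve automatically. Bellot \cite{bellot} determines when these programs are linear, for diagrams with at most two confounders per component. The authors of \cite{source} are sceptical of doing without the SEs. They point out that a finite sample may then yield bounds that miss the truth, and they leave as a challenge how to justify that a sample is large enough.

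In this paper we ask what it costs not to know the SEs. Our main result concerns a standard assumption about repeated measurements, not made in the works above: whatever the mechanisms are, they are the same at every time step. We call such an SCM \emph{time-invariant}. If finite SEs are known, the assumption adds a few equalities to a polynomial program. If the SEs are unknown, we show that it makes the sharp bounds uncomputable.

In fact we determine exactly which sets can be identified sets of rational tables: they are the subsets of $[0,1]$ whose complement can be listed by a program (Thms.~\ref{th:outer} and~\ref{th:universal}). All of them occur for one interventional query in one diagram, which describes a randomised trial with three arms and four waves of measurements. Three consequences stand out. First, no algorithm can tell a table that identifies the query as $0$ from a table whose sharp bounds are $0$ and $1$. Second, there are tables for which compatible models with finite latent domains exist and all give $0$, while the true value may be $1$. Third, no computable sample size suffices to exclude values above $1/2$, even among tables that identify the query as $0$. Valid outer bounds can still be computed, and they converge to the sharp ones, but there is no general way to know when they are close.

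We also consider the setting of \cite{ztb,duarte}, where no equation is repeated. Approximating the bounds without SEs turns out to be NEXP-hard on diagrams of bounded treewidth, if the law of the data is specified by a finite model (Thm.~\ref{th:nexp}). This excludes polynomial-time algorithms unconditionally. With known SEs, the same problem is in PSPACE.

The closest complexity results in causality concern the satisfiability of probabilistic and causal formulae \cite{zander,blaser}. They reach NEXP and beyond by means of summation operators, and the problems remain decidable. The closest undecidability result we know is that of Hatami and Norine \cite{hn}, on linear inequalities between subgraph densities. It is also known that finitely many such densities can force very complicated graph limits \cite{ls,ckm}. In causal terms, those works apply one equation to \emph{all} pairs of latent variables. A time-invariant model exposes only consecutive pairs in our construction. We must also write down the \emph{entire} table of the data without knowing the answer to the query. The form of our characterisation follows that of Hochman and Meyerovitch \cite{hm} for entropies of tiling systems. Other borrowed ideas are credited where they are used.

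The paper proceeds as follows. Sect.~\ref{sec:scm} defines the models. Sect.~\ref{sec:char} characterises their identified sets, and Sect.~\ref{sec:constr} describes the construction behind the characterisation. Sect.~\ref{sec:limits} draws the consequences and treats models without time invariance. Sect.~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{sec:app}.

\section{Structural Causal Models}\label{sec:scm}

A \emph{diagram} is a finite acyclic directed graph over \emph{endogenous} variables, which have given finite domains, and \emph{exogenous} variables, which are roots. Every endogenous variable has a private exogenous parent, its \emph{noise}, which we omit when listing parents. The other exogenous variables are \emph{confounders}.

An SCM $M$ assigns to each exogenous variable a law on an arbitrary standard Borel space, and to each endogenous variable a measurable SE. The exogenous variables are independent. We call $M$ \emph{finite} if all their domains are finite. The joint probability mass function (PMF) of the endogenous variables is denoted by $P_M$, and we refer to such PMFs as \emph{tables}. A \emph{query} $q(M)$ is the probability of an event about the endogenous variables under finitely many interventions. This includes interventional and counterfactual probabilities.

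Fixing the exogenous parents of an endogenous variable leaves a function of its endogenous parents, called its \emph{response}. The vector of all responses takes a finite number $K$ of values. Let $Q_M$ be its PMF. Both $P_M$ and $q(M)$ are obtained by summing entries of $Q_M$. Hence
\begin{equation}\label{eq:lip}
\|P_M-P_{M'}\|_1\le\|Q_M-Q_{M'}\|_1,\qquad |q(M)-q(M')|\le\|Q_M-Q_{M'}\|_1 .
\end{equation}

In a \emph{longitudinal} diagram, some variables are grouped into \emph{families}, each indexed by a finite interval of times $t$. The remaining variables are \emph{static}. The members of an endogenous family $(X_t)$ have the same domain, and their ordered lists of endogenous parents have the same domains position by position. The ordered list of exogenous parents of $X_{t+1}$, noise included, is that of $X_t$ with every time index increased by one.

An SCM is \emph{time-invariant} if the members of each exogenous family have the same law and the members of each endogenous family have the same SE. An ordinary diagram is the special case with no families. A time-invariant $M$ is \emph{compatible} with a table $P$ if $P_M=P$. The identified set of $q$ is
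\[
I(P):=\{q(M): M \text{ is time-invariant and } P_M=P\}.
\]
It is empty when no model is compatible with $P$. The query is \emph{identifiable} from $P$ when $I(P)$ is a single point.

The following statement summarises what is known \cite{tarski,rgw,ztb}.

\begin{prp}\label{pr:known}
Let $P$ be rational. Suppose that (a) we restrict attention to SCMs with prescribed finite exogenous domains, with or without prescribed SEs, or that (b) the diagram has no families. Then the identified set is a finite union of points and intervals with algebraic endpoints, and it can be computed exactly.
\end{prp}

Case (a) covers the partially specified models of \cite{source}. Case (b) is proved by reducing the exogenous variables to finite domains one at a time, which is not possible when they must keep a common law.

\begin{exe}\label{ex:order}
Let $X_1,X_2$ be a Boolean family, where $X_t$ has parents $U_{t-1},U_t$. Consider the table $P(0,1)=P(1,0)=1/3$, $P(0,0)=P(1,1)=1/6$. It is produced by continuous $U_t$ and the equation $X_t=\one[U_{t-1}<U_t]$. No finite time-invariant SCM produces it (see Step~1 in the proof of Lem.~\ref{lm:rigid}). The extremal role of this process is known from the theory of two-block factors \cite{devalk}.
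\end{exe}

\section{Identified-Set Characterisation}\label{sec:char}

A set $S\subseteq[0,1]^k$ is \emph{effectively closed} if some program prints a finite or infinite list of open boxes with rational corners whose removal from $[0,1]^k$ leaves $S$. A number is \emph{upper semicomputable} if it is the limit of a computable non-increasing sequence of rationals. Such a number need not be computable. An example is $1-\sum_e 4^{-e-1}$, where the sum runs over the programs $e$ that halt.

We first show that identified sets can be approached from outside. Let $m$ be the number of exogenous variables. Let $\mathcal{M}_n$ be the finite set of time-invariant SCMs in which every exogenous variable is uniform on $\{1,\dots,2m^2K^2n^2\}$, and put
\[
I_n(P):=\bigcup\Big\{\big[q(M)-\tfrac1n,\;q(M)+\tfrac1n\big] : M\in\mathcal{M}_n,\ \|P_M-P\|_1\le\tfrac1n\Big\}.
\]

\begin{thm}\label{th:outer}
For every longitudinal diagram, query and table, $I(P)=\bigcap_{n\ge1}I_n(P)$. In particular, $I(P)$ is effectively closed if $P$ is rational.
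\end{thm}

Convergent outer approximations are familiar from the inflation technique \cite{nw}, including for networks with repeated mechanisms \cite{gitton}. Our main result is the converse. For $S\subseteq[0,1]^2$, write $S_p:=\{y:(p,y)\in S\}$.

\begin{thm}\label{th:universal}
There are a longitudinal diagram $\mathcal{G}^*$, with four waves and $33$ endogenous variables, and a query $q=\Pr(O=1\mid \mathrm{do}(Z_1=1,Z_2=1))$ on Boolean variables, with the following property. For every effectively closed $S\subseteq[0,1]^2$, one can choose finite endogenous domains and tables $P_p$ and $\tilde P_p$, affine in $p\in[0,1]$ with rational coefficients, such that:
\begin{enumerate}
\item[(i)] $I(P_p)=\{0\}\cup S_p$ and $I(\tilde P_p)=S_p$;
\item[(ii)] $P_p$ is produced by a finite time-invariant SCM, whose parameters are rational and computable from $p$ when $p$ is rational;
\item[(iii)] every finite time-invariant SCM compatible with $P_p$ has $q=0$.
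\end{enumerate}
\end{thm}

One choice of $S$ serves all purposes. For $e=0,1,2,\dots$, let $S^{(e)}\subseteq[0,1]$ be the effectively closed set defined by the $e$-th program, and take
\begin{equation}\label{eq:univ}
S:=\big(\{0\}\times[0,1]\big)\cup\bigcup_{e\ge0}\big(\{2^{-e}\}\times S^{(e)}\big).
\end{equation}
This set is effectively closed: remove the strips $(2^{-e-1},2^{-e})\times(-1,2)$, and the product of $(2^{-e-1},2^{-e+1})$ with each interval printed by program $e$. In Cors.~\ref{cor:char}--\ref{cor:sample} we give $\mathcal{G}^*$ the fixed domains associated with this $S$, and we write $P^{(e)}:=P_{2^{-e}}$ and $\tilde P^{(e)}:=\tilde P_{2^{-e}}$.

\begin{cor}\label{cor:char}
The identified sets of rational tables in longitudinal diagrams are exactly the effectively closed subsets of $[0,1]$. The sharp upper bounds are exactly the upper semicomputable numbers in $[0,1]$. All of them occur on $\mathcal{G}^*$.
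\end{cor}

\section{Computing with Latent Variables}\label{sec:constr}

The construction has two ingredients. The first is a finite table that forces a confounder to carry infinitely many numbered levels. Two such confounders provide a grid on which a Turing machine can run. The second is a trial design whose data certify that the run is correct while revealing nothing about it. This is what allows us to write down the table without knowing the run.

\paragraph{Forcing infinitely many levels.}
For $x,x'>0$ define the label $c(x):=(\lfloor x\rfloor \bmod 3,\ \one[x<1])$. We call its two components the \emph{residue} and the \emph{flag}. Define also the finite-valued map
\begin{equation}\label{eq:h}
h(x,x'):=\Big(\big(\one[x'-x>k]\big)_{k=-1,0,1,2},\ c(x),\ c(x')\Big).
\end{equation}
Let $\lambda$ be the law on $(0,\infty)$ with $\lambda(s,\infty)=2^{-s}$. Under $\lambda$, the \emph{level} $\lfloor x\rfloor$ equals $i$ with probability $2^{-i-1}$. Let $\pi$ be the PMF of $(h(x_0,x_1),h(x_1,x_2),h(x_2,x_3))$ for independent $x_0,\dots,x_3\sim\lambda$.

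\begin{lem}\label{lm:rigid}
The PMF $\pi$ is rational. Moreover, let $U_0,\dots,U_3$ be i.i.d., and let $A_t=f(U_{t-1},U_t,N_t)$ for $t=1,2,3$, where the noises $N_t$ are i.i.d.\ and independent of the $U_t$. If $(A_1,A_2,A_3)$ has PMF $\pi$, then there is a measurable map $\xi$ such that $\xi(U_t)\sim\lambda$ and $A_t=h(\xi(U_{t-1}),\xi(U_t))$ almost surely.
\end{lem}

The value of $h(x,x')$ tells us whether $x$ is at level $0$. It also tells us whether the \emph{step} $\lfloor x'\rfloor-\lfloor x\rfloor$ is $0$, is $1$, or is neither. Indeed, the step equals $s\in\{0,1\}$ if and only if $-1<x'-x\le2$ and the residue of $x'$ exceeds that of $x$ by $s$ modulo $3$.

\paragraph{Certifying a constraint without revealing the variables.}
Start from a longitudinal \emph{base} diagram whose endogenous variables are divided into \emph{public} and \emph{secret} ones, with no family containing both kinds. A secret has no children and only exogenous parents. At least one of these is a confounder, which belongs to a family if the secret does. We identify the domain of each secret with a cyclic group, so that the vector $\sigma$ of all secrets lies in a finite abelian group $\mathbb{G}$.

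Fix a PMF $\nu$ for the public variables, a public variable $D$, and a non-empty set $\mathcal{A}(d)\subseteq\mathbb{G}$ for each state $d$ of $D$. Fix also a secret $T$ and a Boolean function $o$ on its domain. A time-invariant SCM on the base diagram is \emph{admissible} if its public variables have PMF $\nu$ and $\sigma\in\mathcal{A}(D)$ almost surely. Its \emph{value} is $\Pr(o(T)=1)$. It is \emph{plain} if the secrets do not depend on their noises.

The \emph{sealed} diagram keeps the public variables and the confounders, and replaces the secrets as follows.
\begin{itemize}
\item There is a randomised arm $C\in\{1,2,3\}$, with Boolean children $Z_1,Z_2,Z_3$.
\item Each secret $H$ is replaced by two \emph{shares} $Y_H$ and $Y'_H$, with the domain and confounders of $H$. The first also has parent $Z_1$, and the second $Z_2$. A family of secrets gives two families of shares. We write $\bm Y,\bm Y'\in\mathbb{G}$ for the two vectors of shares.
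\item There are three static variables $R,R',J$. Each has as parents $D$, all confounders of the secrets, and a new confounder $W$. In addition, $R$ has parent $Z_2$, $R'$ has parent $Z_1$, and $J$ has parent $Z_3$. The states of $R$ and $R'$ are the lists over $\mathbb{G}$ of length at most $|\mathbb{G}|$, and a symbol $*$. The states of $J$ are $1,\dots,|\mathbb{G}|$ and $*$.
\item There is a Boolean outcome $O$, with parents $Y_T$ and $Y'_T$.
\end{itemize}
The variables $C,Z_1,Z_2,Z_3,O,W$ are static. The query is $q=\Pr(O=1\mid\mathrm{do}(Z_1=1,Z_2=1))$. It asks for the effect of combining two treatments that the trial gives in separate arms.

The \emph{sealed table} is generated as follows. Draw the public variables from $\nu$. Independently draw $C$ uniformly, and set $Z_i=\one[C=i]$. Given $D=d$, let $L=|\mathcal{A}(d)|$. Draw independently and uniformly $r\in\mathbb{G}^L$, $j\in\{1,\dots,L\}$, $g,g'\in\mathbb{G}$, and an ordering $\ell\in\mathbb{G}^L$ of $\mathcal{A}(d)$. Assign the remaining variables by Tab.~\ref{tab:arms}, and set $O=o(Y_T+Y'_T)$. The resulting table is linear in $\nu$, with rational coefficients.

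\begin{table}[htp]
\centering
\begin{tabular}{cccccc}
\toprule
$C$ & $\bm Y$ & $\bm Y'$ & $R$ & $R'$ & $J$\\
\midrule
1 & $r_j$ & $g'$ & $r$ & $*$ & $j$\\
2 & $g$ & $r_j$ & $*$ & $r$ & $j$\\
3 & $g$ & $g'$ & $r$ & $\ell-r$ & $*$\\
\bottomrule
\end{tabular}
\caption{What each arm of the trial shows.}\label{tab:arms}
\end{table}

\begin{lem}\label{lm:seal}
Let $P$ be the sealed table.
\begin{enumerate}
\item[(a)] For every time-invariant $M$ with $P_M=P$, there is an admissible base model of value $q(M)$ whose confounders have the same laws as in $M$.
\item[(b)] For every plain admissible base model, there is a time-invariant $M$ with $P_M=P$ and $q(M)$ equal to its value. If the base model is finite, so is $M$.
\end{enumerate}
\end{lem}

The design adapts the cut-and-choose technique of zero-knowledge proofs \cite{blum,bgkw}. The absent arcs of the diagram take the place of the ban on communication between provers.

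\paragraph{The diagram $\mathcal{G}^*$.}
Its base has two families of confounders, $U_t$ and $V_t$ for $t=0,\dots,4$. For $t=1,\dots,4$ it has three families of secrets:
\[
A_t \text{ with parents } U_{t-1},U_t;\qquad B_t \text{ with parents } V_{t-1},V_t;\qquad T_t \text{ with parents } U_t,V_t .
\]
The only public variable is $D$, a child of all the $U_t$ and $V_t$. The distinguished secret is $T_1$. The diagram $\mathcal{G}^*$ is the sealed version of this base. It has $24$ shares and the nine static variables $C,Z_1,Z_2,Z_3,D,R,R',J,O$.

In the intended models, the levels of $U_t$ and $V_t$ select a tape position and an instant in the run of a Turing machine, and $T_t$ is the content of the tape around that position. Waves $1$ and $2$ fall on any given pair of neighbouring cells with positive probability. An almost sure constraint on these two waves therefore checks the whole infinite run.

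\section{The Limits of Inference without Structural Equations}\label{sec:limits}

\begin{cor}\label{cor:undec}
For time-invariant SCMs on $\mathcal{G}^*$, the following hold.
\begin{enumerate}
\item[(i)] Some rational table, produced by a finite SCM, has a sharp upper bound that is not a computable number.
\item[(ii)] No algorithm that receives a rational table $P$, together with a finite SCM producing it, distinguishes $I(P)=\{0\}$ from $I(P)=\{0,1\}$. Hence none decides identifiability, and none approximates the sharp upper bound with error below $1/2$.
\item[(iii)] It is undecidable whether a rational table has a compatible model.
\end{enumerate}
\end{cor}

The usual substitute for unknown SEs is a finite specification rich enough to imitate all others, called \emph{conservative} in \cite{source} and \emph{canonical} in \cite{ztb}. Under time invariance there is no such specification for $\mathcal{G}^*$, and a test of compatibility does not reveal the problem.

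\begin{exe}\label{ex:em}
Take $e$ with $S^{(e)}=\{1\}$. Then $P^{(e)}$ is produced by a time-invariant SCM with $q=1$. Suppose that this is the true model and that its table is known exactly. By Thm.~\ref{th:universal}(ii), some finite time-invariant specification fits the table perfectly. By Thm.~\ref{th:universal}(iii), every perfect fit of every such specification gives $q=0$. A method that explores these fits, whether by repeated EM runs or by exact optimisation, finds the single value $0$, however large the latent domains are made.
\end{exe}

Thm.~\ref{th:outer} shows how to restore validity: models that fit only approximately must be retained too. One might then hope that a large enough sample brings the resulting bounds close to the sharp ones. The next result shows that no computable sample size achieves this, even with unlimited computation.

Call $\hat b_N$ a \emph{valid upper bound} if it is a function of $N$ i.i.d.\ records such that $\Pr(\hat b_N\ge q(M))\ge0.95$ for every $N$ and every time-invariant $M$ that generates the records. Let $N(e)\le\infty$ be the least $N$ such that $\Pr(\hat b_N<1/2)\ge1/2$ when the records come from $P^{(e)}$.

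\begin{cor}\label{cor:sample}
For every valid upper bound on $\mathcal{G}^*$ and every computable function $\beta:\mathbb{N}\to\mathbb{N}$, there is an $e$ with $I(P^{(e)})=\{0\}$ and $N(e)>\beta(e)$.
\end{cor}

We finally drop time invariance. The bounds are then computable by Prop.~\ref{pr:known}, but unknown SEs remain costly even on chain-like diagrams. Treewidth refers to the moral graph, exogenous variables included.

\begin{thm}\label{th:nexp}
There is a constant $\kappa$ for which the following problem is NEXP-hard. The input is a diagram without families, of degree and treewidth at most $\kappa$; a finite SCM $M_0$ on it, with rational parameters and at most $\kappa$ states per variable; and an interventional query. The identified set $I(P_{M_0})$, taken over all SCMs on the diagram, is promised to be $\{0\}$ or $\{0,1\}$. The task is to decide whether it is $\{0,1\}$.
\end{thm}

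Since $\mathrm{P}\ne\mathrm{NEXP}$, no polynomial-time algorithm approximates these bounds with error below $1/2$. Suppose instead that the SEs of $M_0$ are known to be the true ones, so that only the exogenous PMFs $\theta$ vary. Variable elimination then gives arithmetic circuits of polynomial size for $q(\theta)$ and for $\sum_{\bm x}(P_\theta(\bm x)-P_{M_0}(\bm x))^2$. Whether a compatible $\theta$ reaches a given value of $q$ becomes an existential sentence over the reals, which can be decided in PSPACE \cite{canny}.

\section{Conclusions}\label{sec:conc}

We have characterised the identified sets of time-invariant causal models with unknown equations. They are as complicated as approximation from outside allows. Sharp bounds can be computed if the latent domains are known and finite, or if no mechanism is assumed to repeat. If neither condition holds, they cannot be computed in general. This gives a precise, and strong, form to the warning in \cite{source} about neglecting structural equations.

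These are worst-case results. The diagram $\mathcal{G}^*$ is artificial, its domains are large, and the tables contain zeros. We have not determined whether uncomputability persists for strictly positive tables, or for very small diagrams such as a single confounded Boolean chain. It would also be useful to find graphical conditions under which time-invariant models do admit a finite conservative specification.

\appendix
\section{Proofs}\label{sec:app}

\begin{proof}[Proof of Proposition~\ref{pr:known}]
In case (a) there are finitely many choices of SEs. For each of them, $P_M$ and $q(M)$ are polynomials in the exogenous PMFs, and time invariance identifies some of these PMFs. Quantifier elimination over the reals \cite{tarski} gives the claim.

In case (b), $Q_M$ is the average, over the value of any one exogenous variable, of a PMF on $K$ points. By Carath\'eodory's theorem, that variable can be given a law with at most $K$ support points without changing $Q_M$. Doing so for each variable in turn reduces (b) to (a).
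\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:outer}]
Number the exogenous variables $1,\dots,m$. By the \emph{type} of a variable we mean its family, or the variable itself if it is static. Given a time-invariant $M$, let $\omega_1,\omega_2,\dots$ be i.i.d.\ vectors, each containing one independent draw from the law of every exogenous type.

\emph{Step 1: every $Q_M$ is within $1/n$ of some $Q_{M'}$ with $M'\in\mathcal{M}_n$.}
Let $N=2m^2K^2n^2$. Given $\omega_1,\dots,\omega_N$, define $M'\in\mathcal{M}_n$ by reading state $i$ of an exogenous variable as the component of $\omega_i$ of its type, and then applying the SEs of $M$. For $\bm i\in\{1,\dots,N\}^m$, let $\rho_{\bm i}$ be the response vector of $M'$ at the exogenous state $\bm i$. For each value $\rho$,
\[
Q_{M'}(\rho)-Q_M(\rho)=N^{-m}\sum_{\bm i}\big(\one[\rho_{\bm i}=\rho]-Q_M(\rho)\big).
\]
Square this and take the expectation over the $\omega_i$. The term of a pair $(\bm i,\bm i')$ vanishes if its $2m$ indices are distinct, and is at most $1$ otherwise. The proportion of pairs with a repeated index is at most $\binom{2m}{2}/N\le2m^2/N$. Hence $\E\|Q_{M'}-Q_M\|_1\le K\sqrt{2m^2/N}=1/n$, and some draw satisfies this bound.

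\emph{Step 2: the set of all $Q_M$, with $M$ time-invariant, is closed.}
We use the Aldous--Hoover--Kallenberg representation \cite[Thm.~7.22 and Lem.~7.35]{kallenberg}. Consider an array $(F_{\bm k})$ of finite-valued random variables, indexed by the non-empty tuples $\bm k$ of at most $m$ distinct positive integers. Suppose it is \emph{exchangeable}: its law is unchanged by finite permutations of the integers. Suppose it is also \emph{dissociated}: the subarrays over disjoint sets of integers are independent. Then there are measurable maps $\psi_1,\dots,\psi_m$ such that the array has the same law as
\begin{equation}\label{eq:ahk}
F_{(k_1,\dots,k_s)}=\psi_s\Big(\big(\zeta_{\{k_a:\,a\in\Delta\}}\big)_{\emptyset\ne\Delta\subseteq\{1,\dots,s\}}\Big),
\end{equation}
where the $\zeta_\Lambda$, indexed by non-empty finite sets $\Lambda$, are i.i.d.\ uniform on $[0,1]$.

A time-invariant $M$ defines such an array. The entry $F_{(k_1,\dots,k_s)}$ lists, for each endogenous type with $s$ exogenous parents, the response obtained when its $a$-th exogenous parent takes the value supplied by $\omega_{k_a}$. To recover a response vector with PMF $Q_M$, read for each endogenous variable the component of its type at the tuple of numbers of its exogenous parents.

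Now let $Q_{M_1},Q_{M_2},\dots$ converge to $Q$. The corresponding arrays take values in a countable product of finite sets, so a subsequence converges in law. Exchangeability and dissociation are identities between finite-dimensional probabilities, and they pass to the limit. The limit therefore has the form of Eq.~\eqref{eq:ahk}, and the response vector read from it has PMF $Q$.

It remains to place the $\zeta_\Lambda$, for non-empty sets $\Lambda$ of exogenous variables, inside those variables in a time-invariant way. Fix an order of the types. If $\Lambda$ contains time-indexed variables, its \emph{anchor} is the one with the latest time, with ties broken by type. Its \emph{shape} is $\Lambda$ with all time indices translated so that the anchor has time $0$. If $\Lambda$ contains only static variables, its anchor is the first of them and its shape is $\Lambda$. The anchor and the shape together determine $\Lambda$. Translating $\Lambda$ in time translates its anchor and preserves its shape.

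Let every exogenous variable be a vector of independent uniforms indexed by all shapes. Let $\zeta_\Lambda$ be the coordinate of the anchor of $\Lambda$ at the shape of $\Lambda$. These are i.i.d.\ uniforms. Each endogenous variable can compute its response by Eq.~\eqref{eq:ahk}, since the anchor of any set of its exogenous parents is one of those parents. All members of a family read the same coordinates at the same positions of their parent lists, so they have the same SE. This is a time-invariant SCM with response PMF $Q$.

\emph{Step 3.}
Step~1 and Eq.~\eqref{eq:lip} give $I(P)\subseteq I_n(P)$ for all $n$. Conversely, if $y\in\bigcap_nI_n(P)$, there are $M_n\in\mathcal{M}_n$ with $P_{M_n}\to P$ and $q(M_n)\to y$. A subsequence of $Q_{M_n}$ converges, and Step~2 yields $M$ with $P_M=P$ and $q(M)=y$. For rational $P$, each $I_n(P)$ is a computable finite union of closed rational intervals, so the complement of the intersection can be listed.
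\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:rigid}]
\emph{Rationality.}
Under $\lambda$, the level and the fractional part are independent, and the latter has a continuous law. The three values of $h$ are almost surely determined by the four levels and the order of the four fractional parts. That order is uniform over the $24$ possibilities.

Split further according to the weak order of the levels. Parametrise the levels by their minimum and the gaps between consecutive distinct values. The values of $h$ depend on each parameter only through its residue modulo $3$ and its minimum with $3$. The probability $\prod_t2^{-\lfloor x_t\rfloor-1}$ of the levels is a product of geometric terms in the parameters. Each entry of $\pi$ is thus a finite sum of products of geometric series with rational ratios.

For the second claim, write $A_t=(\alpha^{-1}_t,\alpha^0_t,\alpha^1_t,\alpha^2_t,c^-_t,c^+_t)$, following Eq.~\eqref{eq:h}. Let $\mu$ be the law of $U_t$. We call the model that defines $\pi$ the \emph{reference} model.

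\emph{Step 1: the order.}
This step uses only that $\Pr(\alpha^0_1\ne\alpha^0_2)=2/3$. That is the probability that $x_1$ is the largest or the smallest of $x_0,x_1,x_2$.

Let $w(u,v)$ be the probability that $\alpha^0_t=1$ given $U_{t-1}=u$ and $U_t=v$. Draw $u_1,u_2,u_3$ independently from $\mu$. Then draw three conditionally independent bits with means $w(u_1,u_2)$, $w(u_2,u_3)$ and $w(u_3,u_1)$. Each cyclically consecutive pair of bits has the law of $(\alpha^0_1,\alpha^0_2)$, so the expected number of unequal pairs is $2$. Three bits contain either no unequal pair or exactly two. Hence they are almost surely not all equal, that is,
\begin{equation}\label{eq:tri}
w(u_1,u_2)\,w(u_2,u_3)\,w(u_3,u_1)=0\ \text{ a.e., and likewise for } 1-w .
\end{equation}

Suppose that $w(u,v)w(v,u)>0$ on a set of positive measure. By Fubini's theorem, independent draws $v,u_1,u_2,u_3$ then satisfy $w(u_a,v)w(v,u_a)>0$ for all $a$ with positive probability. Applying Eq.~\eqref{eq:tri} to the triples $(u_b,v,u_a)$ gives $w(u_a,u_b)=0$ for all $a\ne b$. This contradicts Eq.~\eqref{eq:tri} for $1-w$. The same argument applies with $w$ and $1-w$ exchanged. Thus $\{w(u,v),w(v,u)\}=\{0,1\}$ a.e.

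Write $u\prec v$ when $w(u,v)=1$. On a finite i.i.d.\ sample, $\prec$ is almost surely a tournament without directed triangles, hence a total order. Let $\varphi(u):=\mu\{v:u\prec v\}$. The moment $\E[\varphi(U_0)^s]$ is the probability that the first of $s+1$ draws is the least, which is $1/(s+1)$ by symmetry. So $\varphi(U_0)$ is uniform on $[0,1]$. In particular, $\mu$ has no atoms. Put $\xi:=-\log_2\varphi$, so that $\xi(U_t)\sim\lambda$. In the reference model, $\varphi(x)=2^{-x}$ and $\xi(x)=x$.

\emph{Step 2: the comparisons.}
Fix $k\in\{-1,0,1,2\}$, and let $G:=\varphi(U_1)-2^k\varphi(U_2)$. Given $U_1,U_2,N_2$, the event $\alpha^0_1=0$ has probability $\varphi(U_1)$, and the event $\alpha^0_3=1$ has probability $\varphi(U_2)$. Therefore
\[
\E[\alpha^k_2\,G]=\Pr(\alpha^k_2=1,\alpha^0_1=0)-2^k\Pr(\alpha^k_2=1,\alpha^0_3=1),
\]
which is determined by $\pi$. In the reference model $\alpha^k_2=\one[G>0]$, so this number is $\E[\max(G,0)]$. The law of $G$ is the same in both models, and $G\neq0$ almost surely. Since $\alpha^k_2G\le\max(G,0)$, equality of the expectations forces
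\[
\alpha^k_2=\one[G>0]=\one[\xi(U_2)-\xi(U_1)>k]\quad\text{a.s.}
\]
The same holds at the other times, because $f$ is common to all of them.

\emph{Step 3: the labels.}
Under $\pi$ we have $c^+_1=c^-_2$. These two variables are conditionally independent given $U_1$, so both almost surely equal some function $\hat c(U_1)$. As $f$ is common to all times, $c^-_t=\hat c(U_{t-1})$ and $c^+_t=\hat c(U_t)$ for every $t$. Let $\hat c_1$ be the residue and $\hat c_2$ the flag of $\hat c$.

The number
\[
\E\big[\hat c_2(U_1)\,(\varphi(U_1)-\tfrac12)\big]=\Pr(\hat c_2(U_1)=1,\alpha^0_2=1)-\tfrac12\Pr(\hat c_2(U_1)=1)
\]
is determined by $\pi$. As in Step~2, it follows that $\hat c_2=\one[\varphi>1/2]=\one[\xi<1]$ a.e.

The support of $\pi$ now gives three facts, for almost all $u$ and $v$, with differences of residues taken modulo $3$:
\begin{itemize}
\item if $\xi(u)<1$, then $\hat c_1(u)=0$;
\item if $0<\xi(v)-\xi(u)<1$, then $\hat c_1(v)-\hat c_1(u)\in\{0,1\}$;
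\item if $1<\xi(v)-\xi(u)<2$, then $\hat c_1(v)-\hat c_1(u)\in\{1,2\}$.
\end{itemize}
We show by induction on $i$ that $\hat c_1=i\bmod3$ a.e.\ on $\{i<\xi<i+1\}$. The first fact is the case $i=0$. Assume the claim for $i$, and let $i+1<\xi(v)<i+2$. The two sets
\[
\{u:\xi(v)-1<\xi(u)<i+1\}\qquad\text{and}\qquad\{u:i<\xi(u)<\xi(v)-1\}
\]
have positive measure. For almost every such $v$, the second fact applied to the first set gives $\hat c_1(v)\in\{i,i+1\}$. The third fact applied to the second set gives $\hat c_1(v)\in\{i+1,i+2\}$. Thus $\hat c_1(v)=i+1\bmod 3$. We conclude that $\hat c=c\circ\xi$ a.e.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:seal}]
(a) In $M$, let $\bm Y_\circ$ and $\bm Y'_\circ$ be the values that the shares take when their parent $Z_1$ or $Z_2$ is set to $1$. Let $R_\circ,R'_\circ,J_\circ$ be the values that $R,R',J$ take when their parent among $Z_1,Z_2,Z_3$ is set to $0$. These variables and $D$ do not depend on the noise of $C$, so they are jointly independent of $C$.

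On the event $C=1$ we have $(Z_1,Z_2,Z_3)=(1,0,0)$, and hence $(\bm Y,R,J)=(\bm Y_\circ,R_\circ,J_\circ)$. By Tab.~\ref{tab:arms}, almost surely on that event, $R_\circ$ is a list whose entry at position $J_\circ$ is $\bm Y_\circ$. By independence, this holds almost surely without conditioning on $C$. In the same way, arm $2$ shows that the entry of $R'_\circ$ at position $J_\circ$ is $\bm Y'_\circ$. Arm $3$ shows that every entry of $R_\circ+R'_\circ$ lies in $\mathcal{A}(D)$. Therefore
\[
\sigma:=\bm Y_\circ+\bm Y'_\circ\in\mathcal{A}(D)\quad\text{a.s.}
\]

Each component of $\sigma$ is a function of the confounders of the corresponding secret and of the noises of its two shares. We take this pair of noises as the noise of the secret. The function is the same throughout a family. Together with the public SEs of $M$, this defines an admissible base model.

Every pair of values of $(Y_T,Y'_T)$ has positive probability in arm $3$, and the noise of $O$ is independent of this pair. So, for every pair $(y,y')$, the SE of $O$ returns $o(y+y')$ almost surely. Under $\mathrm{do}(Z_1=1,Z_2=1)$ we thus have $O=o(T)$, and $q(M)$ is the value of the base model.

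(b) Give each secret an independent uniform \emph{mask} in its domain. Store it as an extra component of one of the secret's confounders. For a family of secrets, use a time-indexed confounder at a fixed position of the parent list, and add the component to every member of that confounder's family. This preserves time invariance. The vector $\bm s$ of masks is uniform on $\mathbb{G}$ and independent of the base model.

Let $C$ be uniform and $Z_i=\one[C=i]$. Let $\bm Y=\bm s$ when $Z_1=1$, and let $\bm Y'=\sigma-\bm s$ when $Z_2=1$. Otherwise, each share returns a uniform value taken from its noise. Let $O=o(Y_T+Y'_T)$.

Because the base model is plain, $R$, $R'$ and $J$ can compute $\sigma$ and $\bm s$ from their parents. Let $W$ contain a uniform ordering of each set $\mathcal{A}(d)$, and $|\mathbb{G}|$ uniform elements of $\mathbb{G}$, all independent. Let $\ell$ be the ordering of $\mathcal{A}(D)$, and let $j$ be the position of $\sigma$ in it. Let $r$ be the list with $r_j=\bm s$ whose other entries are taken from the uniform elements in $W$. The variables $R,R',J$ return $r$, $\ell-r$ and $j$, respectively, when their parent among $Z_1,Z_2,Z_3$ is $0$. They return $*$ otherwise, and also on inputs with $\sigma\notin\mathcal{A}(D)$.

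Condition on all variables of the base model. Then $\ell$ is a uniform ordering, $j$ is uniform, and $r$ is uniform and independent of $(\ell,j)$. Hence $\ell-r$ is also uniform and independent of $(\ell,j)$. Moreover $\bm s=r_j$ and $\sigma-\bm s=(\ell-r)_j$. Each arm therefore has the law in Tab.~\ref{tab:arms}, whatever $\sigma$ is, and $P_M=P$. Under the intervention, $O=o(T)$. All the randomness we added is finite and uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:universal}]
\emph{Step 1: from $S$ to tilings.}
This is the classical encoding of a computation by a tiling \cite{wang,hanf}. For $s\in\{0,1\}^{\mathbb{N}}$, put $\langle s\rangle:=\sum_{i\ge0}s_i2^{-i-1}$. Take a deterministic Turing machine with a one-way infinite tape. Cell $i$ holds two read-only bits $s_i,s'_i$ and a work symbol, and the head starts at cell $0$ and never leaves the tape. The machine enumerates the boxes that define $S$, while reading longer and longer prefixes of $s$ and $s'$. It halts when the closed dyadic square determined by the prefixes lies inside a box enumerated so far. It thus runs forever if and only if $(\langle s\rangle,\langle s'\rangle)\in S$.

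Let $\Sigma$ be the set of cell contents, including the machine state if the head is present, but excluding the halting state. The next content of a cell is a function $\delta(\gamma_-,\gamma_0,\gamma_+)$ of the contents of its left neighbour, itself and its right neighbour. The left neighbour of cell $0$ is a special symbol $\#$. Let $\Gamma:=(\Sigma\cup\{\#\})\times\Sigma\times\Sigma$. Call $\tau:\mathbb{N}^2\to\Gamma$ a \emph{tiling} if, whenever $\tau(i,j)=(\gamma_-,\gamma_0,\gamma_+)$:
\begin{enumerate}
\item[(R1)] the first two entries of $\tau(i+1,j)$ are $\gamma_0,\gamma_+$;
\item[(R2)] the middle entry of $\tau(i,j+1)$ is $\delta(\gamma_-,\gamma_0,\gamma_+)$;
\item[(R3)] if $i=0$, then $\gamma_-=\#$;
\item[(R4)] if $j=0$, then $\gamma_0$ has a blank work symbol, and it carries the initial state if $\gamma_-=\#$ and no state otherwise.
\end{enumerate}
By (R1) and (R3), $\gamma_-=\#$ exactly when $i=0$. By induction on $j$, the middle entries of row $j$ form the configuration of the machine at time $j$. Conversely, every infinite run gives a tiling. Let $b(\gamma)$ and $b'(\gamma)$ be the two read-only bits in the middle entry of $\gamma\in\Gamma$. In a tiling they are constant along each column. The pairs of sequences $(s,s')$ they spell are exactly those with $(\langle s\rangle,\langle s'\rangle)\in S$.

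\emph{Step 2: the tables.}
In the base of $\mathcal{G}^*$, let $A_t$ and $B_t$ take values in the range of $h$. Let $T_t$ take values in $\Gamma\cup\{0\}$, where $0$ is a new symbol with $b(0)=b'(0)=0$. Put $o:=b'$. Let $D$ have PMF
\[
\nu_p:=\pi\otimes\pi\otimes\mathrm{Bernoulli}(p).
\]
Call $\sigma$ \emph{active for} $d$ if all the following conditions hold:
\begin{itemize}
\item $T_1,T_2\ne0$ and $d=(A_1,A_2,A_3,B_1,B_2,B_3,b(T_4))$;
\item if $A_2,B_2$ report the steps $(0,0)$, then $T_1=T_2$;
\item if they report the steps $(1,0)$, then $T_2$ may lie to the right of $T_1$ according to (R1);
\item if they report the steps $(0,1)$, then $T_2$ may lie above $T_1$ according to (R2);
\item if the first label in $A_2$ has flag $1$, then $T_1$ meets the requirement in (R3);
\item if the first label in $B_2$ has flag $1$, then $T_1$ meets the requirement in (R4).
\end{itemize}
Let $\mathcal{A}(d)$ consist of the vectors active for $d$ and those with $T_1=T_2=0$. Let $\tilde{\mathcal{A}}(d)$ consist of the vectors active for $d$ and those with $T_1=0\ne T_2$. Both sets are non-empty. Let $P_p$ and $\tilde P_p$ be the corresponding sealed tables. They are affine in $p$, and their coefficients are rational by Lem.~\ref{lm:rigid}.

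\emph{Step 3: the stated values occur.}
Let $y\in S_p$. Choose $s,s'$ with $\langle s\rangle=p$ and $\langle s'\rangle=y$, and let $\tau$ be their tiling. Take $U_t,V_t\sim\lambda$, and set
\[
A_t=h(U_{t-1},U_t),\qquad B_t=h(V_{t-1},V_t),\qquad T_t=\tau(\lfloor U_t\rfloor,\lfloor V_t\rfloor).
\]
Let $D=(A_1,A_2,A_3,B_1,B_2,B_3,b(T_4))$. The three blocks of $D$ depend on disjoint sets of confounders, and $\Pr(b(T_4)=1)=\sum_is_i2^{-i-1}=p$. So $D\sim\nu_p$. The vector $\sigma$ is active for $D$. The model is thus plain and admissible for both $\mathcal{A}$ and $\tilde{\mathcal{A}}$, and its value is $\sum_is'_i2^{-i-1}=y$. By Lem.~\ref{lm:seal}(b), $y$ belongs to $I(P_p)$ and to $I(\tilde P_p)$.

Next, let all confounders and secrets be constant, with $T_t=0$, and let $D$ copy a noise with PMF $\nu_p$. This finite model is plain and admissible for $\mathcal{A}$, and its value is $0$. Lem.~\ref{lm:seal}(b) and its explicit construction give $0\in I(P_p)$ and claim (ii).

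\emph{Step 4: no other value occurs.}
By Lem.~\ref{lm:seal}(a), it suffices to consider an admissible base model. The triples $(U_t,V_t,T_t)$, for $t=1,\dots,4$, are i.i.d. For $\mathcal{A}$, the event $T_1=0\ne T_2$ is null, so $\Pr(T_1=0)\in\{0,1\}$. If this probability is $1$, the value is $0$. For $\tilde{\mathcal{A}}$, the event $T_1=T_2=0$ is null, so $\Pr(T_1=0)=0$.

It remains to treat the case $\Pr(T_1=0)=0$, in which $\sigma$ is almost surely active for $D$. Then $(A_1,A_2,A_3)$ and $(B_1,B_2,B_3)$ have PMF $\pi$. Lem.~\ref{lm:rigid} provides maps $\xi$ and $\xi'$ for the two families. Call $(\lfloor\xi(U_t)\rfloor,\lfloor\xi'(V_t)\rfloor)$ the \emph{site} of wave $t$. It equals $(i,j)$ with probability $2^{-i-j-2}>0$. The steps and flags reported by $A_2,B_2$ are almost surely the true ones for the sites of waves $1$ and $2$.

Given that both these sites are $(i,j)$, the variables $T_1$ and $T_2$ are independent, identically distributed and equal. They therefore equal a constant $\tau(i,j)\in\Gamma$. It follows that, for every $t$, $T_t$ is almost surely the value of $\tau$ at the site of wave $t$. Every pair of sites occurs at waves $1$ and $2$ with positive probability. Hence $\tau$ satisfies (R1)--(R4).

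Let $s,s'$ be the sequences spelt by $\tau$. Then $\langle s\rangle=\Pr(b(T_4)=1)=p$, and the value of the model is $\Pr(b'(T_1)=1)=\langle s'\rangle$. By Step~1, this value lies in $S_p$. This proves (i). In the case just treated, $\xi(U_0)\sim\lambda$, so the domain of $U_0$ is infinite. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Thm.~\ref{th:outer} shows that identified sets are effectively closed, and $I(\tilde P^{(e)})=S^{(e)}$ shows that all such sets occur. If $I(P)\ne\emptyset$, the maxima of $I_1(P)\cap\dots\cap I_n(P)$ form a computable non-increasing sequence of rationals. By compactness, it converges to $\max I(P)$. Conversely, if $y\in[0,1]$ is upper semicomputable, then $[0,y]=S^{(e)}$ for some $e$, and $\max I(P^{(e)})=y$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:undec}]
For (i), take an uncomputable $y$ in the previous proof and use Thm.~\ref{th:universal}(ii). For the other claims, given any program, compute the index $e$ of a program that prints the interval $(-1,1)$, runs the given program, and prints $(0,2)$ if that halts. Then $S^{(e)}=\emptyset$ if the given program halts, and $S^{(e)}=\{1\}$ otherwise. Accordingly, $I(P^{(e)})$ is $\{0\}$ or $\{0,1\}$, and $I(\tilde P^{(e)})$ is empty or not. An algorithm for (ii) or (iii) would decide the halting problem.
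\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
We may assume $\beta\ge1$. Suppose that $N(e)\le\beta(e)$ whenever $I(P^{(e)})=\{0\}$. Consider such an $e$, and a time-invariant $M$ with $q(M)\ge1/2$. With $N=N(e)$ records, the event $\hat b_N<1/2$ has probability at least $0.5$ under $P^{(e)}$ and at most $0.05$ under $P_M$. Total variation is subadditive over independent records, so $\|P_M-P^{(e)}\|_1\ge0.9/\beta(e)$.

Now take $e$ as in the previous proof, and put $n=2\beta(e)$. Search the finite set $\mathcal{M}_n$ for a model with $q(M)\ge1/2$ and $\|P_M-P^{(e)}\|_1\le1/n$. If $I(P^{(e)})=\{0\}$, we have just seen that there is none. If $I(P^{(e)})=\{0,1\}$, then $1\in I_n(P^{(e)})$ by Thm.~\ref{th:outer}, so there is one. This decides the halting problem, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nexp}]
Gottesman and Irani \cite{gi} prove the following. There are a fixed finite set $\Gamma$ of tiles, fixed horizontal and vertical adjacency rules, and a tile $\gamma^*\in\Gamma$, for which it is NEXP-complete to decide, given $N$ in binary, whether the $N\times N$ grid can be tiled with $\gamma^*$ in its four corners. We check such a tiling by putting independent questions to two secrets, as in two-prover proof systems \cite{bgkw}.

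Let $n$ be the number of bits of $N$. Write a point of $\{0,\dots,2^n-1\}^2$ as a word of $n$ letters from $\{0,1\}^2$, with the least significant bits first. The grid is $\{0,\dots,N-1\}^2$.

\emph{The base diagram.}
It has no families. Its confounders are $U_0,\dots,U_n$ and $V_0,\dots,V_n$. For $i=1,\dots,n$ there are three public variables. The variable $E_i$ has parents $U_{i-1},U_i$, and $E'_i$ has parents $V_{i-1},V_i$. Both take values in $\{0,1\}^2\cup\{\bot\}$. The variable $D_i$ has parents $E_i,E'_i$ and, if $i>1$, $D_{i-1}$.

Under $\nu$, all the $E_i$ and $E'_i$ are independent. Each takes each letter with probability $4^{-n-1}$, and $\bot$ otherwise. The $D_i$ are the successive states of a deterministic automaton that reads the pairs $(E_i,E'_i)$. Its final state $D:=D_n$ reports whether the words $\bm E$ and $\bm E'$ are free of $\bot$ and encode points $a,a'$ of the grid. If they do, it also reports whether $a$ is a corner, and whether $a'-a$ is $(0,0)$, $(1,0)$ or $(0,1)$. Comparisons and increments of binary numbers need only a constant number of states, when the $i$-th transition may depend on the $i$-th bit of $N-1$.

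There are two secrets with values in $\Gamma\cup\{0\}$: $T$, with parent $U_0$, and $T'$, with parent $V_0$. Put $o(T)=\one[T\ne0]$. The set $\mathcal{A}(d)$ consists of $(0,0)$ and the pairs in $\Gamma^2$ that obey the report $d$. That is, $T=\gamma^*$ if a corner is reported, $T=T'$ if equal points are reported, and $(T,T')$ obeys the relevant adjacency rule if neighbouring points are reported.

\emph{The instance.}
Seal this diagram, and let $P$ be the sealed table. Sealing involves a constant number of variables, each with a constant number of parents and states. The rest of the diagram is a chain of slices of constant size. Degree and treewidth are therefore bounded.

Consider the base model with constant confounders and $T=T'=0$, in which the $E_i$ and $E'_i$ copy their noises and the $D_i$ run the automaton. It is finite, plain and admissible, and its value is $0$. Lem.~\ref{lm:seal}(b) turns it into a model $M_0$ with $P_{M_0}=P$. This model has bounded domains and rational parameters of $O(n)$ bits, and it can be built in polynomial time. In particular, $0\in I(P)$.

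\emph{If a tiling $\tau$ exists, then $1\in I(P)$.}
Let the $U_i$ be uniform words of length $n$. Let $E_i$ be the $i$-th letter of $U_i$ if $U_i=U_{i-1}$, and $\bot$ otherwise. Let $T=\tau(U_0)$ if $U_0$ is in the grid, and $T=\gamma^*$ otherwise. Define $V_i$, $E'_i$ and $T'$ in the same way, and let the $D_i$ run the automaton.

The bitwise differences $U_i\oplus U_{i-1}$ are independent, uniform, and independent of $U_0$. So the events $E_i\ne\bot$ are independent, each with probability $4^{-n}$. Given all the differences, the $i$-th letter of $U_i$ is the $i$-th letter of $U_0$ plus a constant. These letters are therefore independent and uniform, and the public variables have PMF $\nu$. When no $\bot$ occurs, $\bm E=U_0$ and $\bm E'=V_0$. Hence $(T,T')\in\mathcal{A}(D)$ always holds. The model is plain and admissible with value $1$, and Lem.~\ref{lm:seal}(b) applies.

\emph{Every value is $0$ or $1$, and $1$ requires a tiling.}
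By Lem.~\ref{lm:seal}(a), it suffices to consider an admissible base model. The pairs $(\bm E,T)$ and $(\bm E',T')$ are independent, because they depend on disjoint sets of exogenous variables. Since $\one[T=0]=\one[T'=0]$ almost surely, the value is $0$ or $1$.

Suppose it is $1$. Every point $a$ of the grid has $\Pr(\bm E=a)>0$, so we can choose $\tau(a)\in\Gamma$ with $\Pr(\bm E=a,T=\tau(a))>0$. Choose $\tau'(a)$ in the same way from $(\bm E',T')$. By independence, for all grid points $a,a'$, the pair $(\tau(a),\tau'(a'))$ obeys the report of the automaton on $(a,a')$. Taking $a'=a$ gives $\tau=\tau'$ and the corner condition. Taking neighbouring points gives the adjacency rules. So $\tau$ is a tiling.

Thus $I(P)=\{0,1\}$ if the grid can be tiled, and $I(P)=\{0\}$ otherwise.
\end{proof}

\end{document}
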